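# The closure of ReLU networks in $W^{1,\infty}$ and first-order accuracy of learning-informed nonsmooth PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which Lipschitz maps can be approximated uniformly, together with their derivatives, by ReLU neural networks of unrestricted size. On a bounded polyhedral domain of any dimension, they are the maps whose derivative has a limit along every flag, that is, along every iterated one-sided approach to a point. The $W^{1,\infty}$ distance of a map from the networks lies between $\omega/2$ and $\omega$, where $\omega$ is the supremum of the oscillations of its derivative along flags. Both constants are optimal in dimension at least two. On a bounded Lipschitz domain, the closure consists of the restrictions of such maps from a surrounding cube. We then consider semilinear elliptic equations with a monotone, locally Lipschitz and directionally differentiable nonlinearity. Monotone networks can reproduce the nonlinearity and the directional derivatives of the control-to-state map, uniformly over states bounded in $L^\infty$, exactly when the following holds at almost every spatial point: the derivative of the nonlinearity has one-sided limits, and its jumps lie on a fixed countable family of hyperplanes.

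## 1. Introduction

### 1.1. Context and motivation

Our starting point is the optimal control problem

$$
\begin{aligned}
&\text{minimize}\quad \tfrac12\|y-g\|_{L^2(\Omega)}^2+\tfrac\alpha2\|u\|_{L^2(\Omega)}^2,\\
&\text{subject to}\quad -\Delta y+f(\cdot,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\qquad u\in\mathcal C_{ad}.
\end{aligned}\tag{$P_f$}
$$

The set $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded Lipschitz domain, $g\in L^2(\Omega)$ and $\alpha>0$. The admissible set $\mathcal C_{ad}\subset L^p(\Omega)$ is nonempty, bounded, closed and convex, with $2\le p<\infty$ and $p>d/2$. In the learning-informed approach of Dong, Hintermüller and Papafitsoros [4], an unknown nonlinearity $f$ is replaced by a neural network $\mathcal N$. Together with Völkner, they derived stationarity conditions for nonsmooth $f$ and for ReLU networks in [6].

These conditions involve derivatives of the nonlinearity, so one would like $\mathcal N$ to approximate derivatives as well as values. The following statement appears in [6, Section 2.2] and [5, Section 2.1] for bounded Lipschitz domains $U\subset\mathbb R^n$ and all $f\in W^{1,\infty}(U)$:

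$$
\text{for every }\epsilon>0\text{ there is a ReLU network }\mathcal N\text{ with }\|\mathcal N-f\|_{W^{1,\infty}(U)}<\epsilon. \tag{1.1}
$$

It does not hold in this generality. In one variable it says that $f'$ is a uniform limit of step functions, which classically means that $f'$ has one-sided limits everywhere [3, Section 7.6]. In several variables the obstructions are geometric. Near the origin of the plane, (1.1) holds for the cone $|x|$ and fails for the curved kink $\max(0,x_2-x_1^2)$. It also fails for $(x_1^2+x_2^4)^{1/2}$, which is convex and analytic away from one point. We therefore ask: *which functions satisfy (1.1)?*

The answer uses flags. A flag specifies a point, a direction from which the point is approached, a second direction in which one deviates by a much smaller amount, and so on. Let $\omega_U(f)$ be the supremum of the limiting oscillations of $Df$ along flags. For Lipschitz maps on bounded polyhedral domains we prove

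$$
\tfrac12\,\omega_U(f)\ \le\ \inf_{\mathcal N}\|\mathcal N-f\|_{W^{1,\infty}(U)}\ \le\ \omega_U(f). \tag{1.2}
$$

Neither constant can be improved for $n\ge2$. In particular, (1.1) holds exactly when $\omega_U(f)=0$.

The upper bound is the difficult part. If $Df$ is close to a piecewise constant field, that field need not be a derivative. Interpolating $f$ multiplies the error by a shape constant of the partition, over which we have no control, and mollifying $f$ mixes different cells. We prove instead that piecewise affine approximation can preserve, up to an arbitrarily small error, a separate convex constraint on the derivative in each cell.

Approximation by ReLU networks in $W^{1,\infty}$ is known, with rates, for functions with at least two bounded derivatives [9]. For $q<\infty$, piecewise affine approximation in $W^{1,q}$ requires no extra regularity [15]. E and Wojtowytsch [7] showed that the singular sets of Barron functions, a class associated with shallow networks, are flat. Limits of networks with a fixed architecture are studied in [10], and uniform approximation under a single global Lipschitz bound in [8, 12]. The closest precedent that we know for cellwise constraints is Krat's theorem on piecewise linear approximation of short maps from polyhedral surfaces; see [14]. Flags themselves are not new: they underlie Nesterov's lexicographic derivatives [11] and Panti's description of the prime ideals of free vector lattices [13]. We are not aware of an earlier description of the $W^{1,\infty}$ closure of all ReLU networks in more than one variable.

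### 1.2. Structure of the paper

Section 2 collects facts about networks and flags, and Section 3 proves the constrained approximation theorem. In Section 4 we deduce (1.2), show that it is sharp, and treat Lipschitz domains by extension. Section 5 returns to $(P_f)$, where $f$ need only be measurable in $x$. There we characterize when ReLU-informed equations can be uniformly accurate to first order. Two auxiliary lemmas are proved in the appendix.

## 2. ReLU neural networks and flags

### 2.1. Definitions and basic properties

We write $|\cdot|$ for the Euclidean norm of vectors and the Frobenius norm of matrices, and set $\|f\|_{W^{1,\infty}}:=\max\{\|f\|_{L^\infty},\|Df\|_{L^\infty}\}$. For a set $K$ of matrices, $K^\epsilon:=\{A:\operatorname{dist}(A,K)\le\epsilon\}$.

An *arrangement* is a finite set of affine hyperplanes in $\mathbb R^n$. Its *chambers* are the connected components of the complement of their union. A *polyhedral domain* is the interior of a finite union of closures of bounded chambers of an arrangement. It need not be convex.

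A *network* is a continuous map $\mathbb R^n\to\mathbb R^k$ that is affine on each chamber of some arrangement. These are exactly the maps realized by feedforward ReLU networks of unrestricted size [1]. Linear combinations, compositions, maxima and minima of networks are networks.

Let $\mathcal P$ be the class of maps $\Psi\circ\mathcal M$, where $\mathcal M$ is a network and $\Psi$ is of class $C^1$ on the whole target space of $\mathcal M$. It contains all networks and all $C^1$ maps. It is closed under addition and under multiplication by scalar $C^1$ functions.

**Lemma 2.1.** *On every bounded box, $\Psi\circ\mathcal M\in\mathcal P$ is the $W^{1,\infty}$ limit of networks $\Psi_\nu\circ\mathcal M$. If $\Psi$ is scalar and nondecreasing in some of its variables, the networks $\Psi_\nu$ can be chosen nondecreasing in the same variables.*

*Proof.* Let $B$ be a closed cube containing the image of the box under $\mathcal M$. Interpolate $\Psi$ on the Kuhn triangulations of finer and finer uniform grids in $B$. Extend the interpolants $\Psi_\nu$ by composing them with the coordinatewise projection onto $B$.

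Each simplex has an edge parallel to each coordinate axis, and the partial derivatives of $\Psi_\nu$ are difference quotients of $\Psi$ along these edges. This gives the monotonicity. It also shows that the supremum and the Lipschitz constant of $\Psi_\nu-\Psi$ on $B$ tend to zero. Since $\mathcal M$ is Lipschitz, the assertion follows. $\square$

### 2.2. Flags

**Definition 2.2.** A *flag* is a tuple $\mathfrak f=(a;v_1,\dots,v_n)$ consisting of a point $a\in\mathbb R^n$ and an ordered orthonormal basis. Its *wedges* are the open convex polytopes

$$
W_\delta(\mathfrak f):=\Big\{a+\sum_{i=1}^nt_iv_i:\ 0<t_1<\delta,\ \ 0<t_{i+1}<\delta t_i\ \text{ for }i<n\Big\},\qquad 0<\delta\le1.
$$

We call $\mathfrak f$ a *flag of* an open set $U$ if $W_\delta(\mathfrak f)\subset U$ for small $\delta$. The point $a$ may lie on $\partial U$. For a Lipschitz map $f:\overline U\to\mathbb R^k$, put

$$
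\omega_U(f):=\sup_{\mathfrak f\text{ flag of }U}\ \lim_{\delta\downarrow0}\ \operatorname{diam}\big(\text{essential range of }Df\text{ on }W_\delta(\mathfrak f)\big).
$$

Thus $\omega_U(f)=0$ means that $Df$ has an essential limit along every flag of $U$.

Let $\ell$ be a nonzero affine function. For small $\delta$, its sign on $W_\delta(\mathfrak f)$ is that of the first nonzero entry of $(\ell(a),\nabla\ell\cdot v_1,\dots,\nabla\ell\cdot v_n)$. Consequently,

$$
\text{for any arrangement and any flag, all sufficiently small wedges lie in one chamber.} \tag{2.1}
$$

We also need the following compactness property, which is a form of the correspondence in [13].

**Lemma 2.3.** *Let $U$ be a polyhedral domain, and choose one wedge for each flag of $U$. Then $U$ is covered by finitely many of the chosen wedges and finitely many hyperplanes.*

*Proof.* See Appendix A. $\square$

## 3. Approximation under cellwise constraints on the derivative

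Fix an arrangement in $\mathbb R^n$. Let $Q$ be the union of the closures of some of its chambers, which we call the chambers of $Q$. For each of these chambers $T$, fix a compact convex set $K_T\subset\mathbb R^{k\times n}$.

A map $f$ from a relatively open set $O\subset Q$ to $\mathbb R^k$ is *admissible* if it is continuous and, for every chamber $T$ of $Q$, it is locally Lipschitz in $T\cap O$ with $Df\in K_T$ almost everywhere there.

Admissibility is preserved by convex combinations. It is also preserved by locally uniform limits, since the derivatives then converge weakly-$*$. If $L\ge1$ bounds the norms of all matrices in the sets $K_T$, an admissible map is $L$-Lipschitz on every convex subset of $\overline T\cap O$ with nonempty interior.

**Theorem 3.1.** *Let $Q$ be bounded and let $f$ be admissible on $Q$. For every $\epsilon>0$ there is a network $\mathcal N$ such that $|\mathcal N-f|\le\epsilon$ on $Q$ and $D\mathcal N\in K_T^\epsilon$ almost everywhere in each chamber $T$ of $Q$.*

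We call an admissible map $f$ *approximable on* $E\subset O$ if, for every $\epsilon>0$, there is $\Phi\in\mathcal P$ with

$$
|\Phi-f|\le\epsilon\ \text{ on }E,\qquad D\Phi\in K_T^\epsilon\ \text{ a.e. in }T\cap E\ \text{ for every chamber }T\text{ of }Q. \tag{3.1}
$$

For bounded $E$, Lemma 2.1 allows us to take $\Phi$ to be a network.

**Lemma 3.2.** *Let $E\subset O$ be compact. If every point of $E$ has a neighbourhood in $Q$ on which $f$ is approximable, then $f$ is approximable on $E$.*

*Proof.* Cover $E$ by finitely many open balls $B_i$ such that $f$ is approximable on $B_i\cap Q$. Choose nonnegative $\phi_i\in C_c^\infty(B_i)$ with sum one near $E$. Let $\Phi_i$ satisfy (3.1) on $B_i\cap Q$ with accuracy $\epsilon'$, and put $\Phi=\sum_i\phi_i\Phi_i$. Almost everywhere in $T\cap E$,

$$
D\Phi=\sum_i\phi_iD\Phi_i+\sum_i(\Phi_i-f)\otimes\nabla\phi_i.
$$

The first sum lies in the convex set $K_T^{\epsilon'}$. The second is $O(\epsilon')$, because the $\phi_i$ do not depend on $\epsilon'$. Finally, $|\Phi-f|\le\epsilon'$ on $E$. $\square$

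The *rank* of a point is the dimension of the span of the normals of the hyperplanes of the arrangement through it. We prove the following statement by induction on $m$.

$(H_m)$ *For all $n$ and $k$, all data as above and every admissible $f$ on $O$, each point of $O$ of rank at most $m$ has a neighbourhood in $Q$ on which $f$ is approximable.*

The next lemma provides the piecewise affine models used in the induction step.

**Lemma 3.3.** *Assume $(H_{m-1})$. Consider an arrangement of linear hyperplanes in $\mathbb R^m$, a union $Q_0$ of closed chambers $\overline\Gamma$, and compact convex sets $K_\Gamma$. Suppose that some map is admissible on all of $Q_0$. Then for every $\epsilon>0$ there is a network $G$ with $G(0)=0$ and $DG\in K_\Gamma^\epsilon$ almost everywhere in each chamber $\Gamma$ of $Q_0$.*

*Proof.* *Step 1: A homogeneous admissible map.* The admissible maps $H$ on $Q_0$ with $H(0)=0$ form a nonempty convex set. By the Arzelà–Ascoli theorem, this set is compact for locally uniform convergence. It is preserved by the commuting continuous linear maps $H\mapsto s^{-1}H(s\,\cdot)$, $s>0$.

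By the Markov–Kakutani theorem [2, Theorem V.10.1], commuting continuous affine self-maps of a nonempty compact convex set in a locally convex space have a common fixed point. Hence there is an admissible $H$ that is positively homogeneous of degree one.

*Step 2: Euler's identity as a convex constraint.* Fix $N\in\mathbb N$. Add to the arrangement the hyperplanes $\{z_l=0\}$ and $\{Nz_i=jz_l\}$ for all $i\ne l$ and all integers $|j|\le N$. Let $\Sigma=\{|z|_\infty=1\}$. Every new chamber $\Gamma'\subset\Gamma$ satisfies $\operatorname{diam}(\Gamma'\cap\Sigma)\le\sqrt m/N$.

Let $K_{\Gamma'}\subset K_\Gamma$ be the closed convex hull of those derivatives $DH(\xi)$, $\xi\in\Gamma'$, that exist and belong to $K_\Gamma$. Then $H$ is admissible for the refined data. By homogeneity it suffices to use points $\xi\in\Gamma'\cap\Sigma$, and at these points $DH(\xi)\xi=H(\xi)$. Therefore

$$
|Az-H(z)|\le 2L\sqrt m/N\qquad\text{for all }A\in K_{\Gamma'},\ z\in\Gamma'\cap\Sigma. \tag{3.2}
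$$

Indeed, this holds for $A=DH(\xi)$, and it is a closed convex condition on $A$.

*Step 3: Approximation and homogeneous extension.* All hyperplanes of the refined arrangement through a point $z\ne0$ contain the line $\mathbb Rz$. Such a point therefore has rank at most $m-1$. By $(H_{m-1})$ and Lemmas 3.2 and 2.1, some network $G_1$ satisfies (3.1) for $H$ and the refined data, with accuracy $1/N$, on $Q_0\cap\{\frac12\le|z|_\infty\le2\}$. Define the continuous map

$$
G(z):=|z|_\infty\,G_1(z/|z|_\infty),\qquad G(0):=0.
$$

Let $P$ be a closed chamber of an arrangement associated with $G_1$, with $G_1(\xi)=A\xi+\beta$ on $P$. Let $F$ be a facet of $\Sigma$. On the cone over $P\cap F$ we have $G(z)=Az+\beta|z|_\infty$, which is linear there. Finitely many such cones cover $\mathbb R^m$, so $G$ is a network.

Almost every $z\in\Gamma'$ is interior to one of these cones, and then $|DG(z)-A|=|\beta|$. The point $\xi=z/|z|_\infty$ belongs to $P$ and to the open set $\Gamma'\cap\{\frac12<|\cdot|_\infty<2\}$. These two sets thus intersect in positive measure, which gives $A\in K_{\Gamma'}^{1/N}$. By (3.2),

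$$
|\beta|=|G_1(\xi)-A\xi|\le|G_1(\xi)-H(\xi)|+|H(\xi)-A\xi|\le\frac{1+(2L+1)\sqrt m}{N}.
$$

Taking $N$ large proves the lemma. $\square$

*Proof of Theorem 3.1.* By Lemmas 3.2 and 2.1 it suffices to prove $(H_m)$ for every $m$. A point of rank zero lies in an open chamber, so $(H_0)$ follows by mollification. Assume $(H_{m-1})$ and let $a\in O$ have rank $m$.

After a rigid motion, $a=0$ and the hyperplanes through $a$ intersect in $\mathbb R^{n-m}\times\{0\}$. Write $x=(t,z)\in\mathbb R^{n-m}\times\mathbb R^m$, where $t$ is absent if $m=n$. Put $Z_r=\{|t|\le r,\ |z|\le r\}$. Choose $\rho>0$ so small that $Z_{3\rho}$ meets no other hyperplane of the arrangement and $Z_{3\rho}\cap Q\subset O$.

Inside $Z_{3\rho}$, the chambers $T$ have the form $\mathbb R^{n-m}\times\Gamma$, and $Q$ has the form $\mathbb R^{n-m}\times Q_0$, with $\Gamma$ and $Q_0$ as in Lemma 3.3. Points of $Z_{3\rho}$ with $z\ne0$ have rank less than $m$. We show that $f$ is approximable on $Z_\rho\cap Q$. Fix $\epsilon>0$.

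*Step 1: Tangential smoothing.* Mollify $f$ in $t$ only, with radius less than $\min\{\rho,\epsilon/L\}$. Translations in $t$ preserve the chambers locally, so the resulting map $f_1$ is admissible on $Q\cap\operatorname{int}Z_{2\rho}$. Moreover, $|f_1-f|\le\epsilon$ and $D_tf_1$ is continuous. The map $b(t):=f_1(t,0)$ is smooth, and

$$
|f_1(t,z)-b(t)|\le L|z|. \tag{3.3}
$$

*Step 2: Transversal models.* Fix $\tau$ with $|\tau|\le\rho$. Along a sequence $s\downarrow0$, the maps

$$
(t,z)\mapsto s^{-1}\big(f_1(\tau+st,sz)-b(\tau)\big)
$$

converge locally uniformly on $\mathbb R^{n-m}\times Q_0$. The limit has derivative in $K_T$ almost everywhere in $\mathbb R^{n-m}\times\Gamma$. Since $D_tf_1$ is continuous, it has the form $Db(\tau)t+H(z)$.

Thus $H$ is admissible on $Q_0$ for the compact convex sets $\{A:(Db(\tau),A)\in K_T\}$. Lemma 3.3 gives a network $G_\tau$ with

$$
G_\tau(0)=0,\qquad (Db(\tau),DG_\tau(z))\in K_T^\epsilon\quad\text{for a.e. }z\in\Gamma.
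$$

In particular, $|G_\tau(z)|\le(L+\epsilon)|z|$ on $Q_0$.

*Step 3: An approximation near $\{z=0\}$.* Choose finitely many points $\tau_j$ with $|\tau_j|\le\rho$, and nonnegative functions $\phi_j\in C_c^\infty(\{|t|<2\rho\})$, such that $\sum_j\phi_j=1$ near $\{|t|\le\rho\}$ and $|Db-Db(\tau_j)|\le\epsilon$ on $\operatorname{supp}\phi_j$. Put

$$
\Phi_0(t,z):=\sum_j\phi_j(t)\big(b(t)+G_{\tau_j}(z)\big).
$$

Then $\Phi_0\in\mathcal P$, and almost everywhere in $Z_\rho\cap T$,

$$
D\Phi_0=\sum_j\phi_j(t)\big(Db(t),DG_{\tau_j}(z)\big)+\sum_jG_{\tau_j}(z)\otimes\nabla_x\phi_j.
$$

The first sum lies in $K_T^{2\epsilon}$, and the second is $O(|z|)$. Put $L'=2L+\epsilon$. By (3.3), there is $0<\delta<\min\{\rho,\epsilon/L'\}$ such that

$$
|\Phi_0-f_1|\le L'|z|\le\epsilon,\qquad D\Phi_0\in K_T^{3\epsilon}\ \text{ a.e. in }T \tag{3.4}
$$

on $Z_\rho\cap Q\cap\{|z|\le\delta\}$.

*Step 4: A logarithmic cutoff.* Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to one on $(-\infty,-1]$ and to zero on $[0,\infty)$. Set $\chi(z)=\chi_0(\kappa\log(|z|/\delta))$, with $\kappa>0$ so small that $L'|z||\nabla\chi|\le\epsilon$. Then $\chi=0$ for $|z|\ge\delta$, and $\chi=1$ for $|z|\le\delta':=\delta e^{-1/\kappa}$.

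By $(H_{m-1})$ and Lemma 3.2, $f_1$ is approximable on $Z_\rho\cap Q\cap\{|z|\ge\delta'\}$. Let $\Phi_1\in\mathcal P$ approximate it there with accuracy $\epsilon/(1+\|\nabla\chi\|_\infty)$. Put $\Phi=\chi\Phi_0+(1-\chi)\Phi_1\in\mathcal P$. On $Z_\rho\cap Q$ we have $|\Phi-f|\le2\epsilon$ and

$$
D\Phi=\chi D\Phi_0+(1-\chi)D\Phi_1+(\Phi_0-\Phi_1)\otimes\nabla_x\chi.
$$

By (3.4), the first two terms add up to an element of $K_T^{3\epsilon}$, and the last has norm at most $2\epsilon$. Hence $D\Phi\in K_T^{5\epsilon}$ almost everywhere in $Z_\rho\cap T$. Since $\rho$ does not depend on $\epsilon$, this proves $(H_m)$. $\square$

## 4. The closure of ReLU networks in $W^{1,\infty}$

### 4.1. Polyhedral domains

**Theorem 4.1.** *Let $U\subset\mathbb R^n$ be a polyhedral domain and let $f:\overline U\to\mathbb R^k$ be Lipschitz. Every network satisfies*

$$
\|D\mathcal N-Df\|_{L^\infty(U)}\ge\tfrac12\,\omega_U(f).
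$$

*For every $\epsilon>0$, some network satisfies*

$$
\|\mathcal N-f\|_{L^\infty(U)}\le\epsilon,\qquad\|D\mathcal N-Df\|_{L^\infty(U)}\le\omega_U(f)+\epsilon.
$$

*In particular, (1.2) holds, and the following are equivalent:*

*(i) $f$ is a $W^{1,\infty}(U)$ limit of networks.*

*(ii) $Df$ is an $L^\infty(U)$ limit of matrix fields, each constant on the chambers of some arrangement.*

*(iii) $Df$ has an essential limit along every flag of $U$.*

*Proof.* Let $A$ be a field as in (ii). By (2.1), it is constant on all sufficiently small wedges of any given flag. Hence $\omega_U(f)\le2\|Df-A\|_{L^\infty(U)}$. This proves the lower bound and the implication from (ii) to (iii). Clearly (i) implies (ii).

For the upper bound, choose for each flag of $U$ a wedge in $U$ on which the essential range of $Df$ has diameter at most $\omega_U(f)+\epsilon/2$. Apply Lemma 2.3. Form an arrangement from the resulting hyperplanes, the hyperplanes bounding the finitely many resulting wedges, and those defining $U$. Every chamber $T\subset U$ then lies in one of these wedges.

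Let $K_T$ be the closed convex hull of the essential range of $Df$ on $T$. Its diameter is at most $\omega_U(f)+\epsilon/2$, and $f$ is admissible on $Q=\overline U$. Theorem 3.1, with accuracy $\epsilon/2$, gives the required network. This also shows that (iii) implies (i). $\square$

**Proposition 4.2.** *The constant $\frac12$ in (1.2) is optimal for all $n\ge1$, and the constant $1$ is optimal for all $n\ge2$. This holds already for scalar functions on cubes.*

*Proof.* On $U=(0,1)^n$, let $f(x)=\int_0^{x_1}\sin(1/s)\,ds$. Then $\omega_U(f)=2$, and the zero network has error one.

For the second assertion, let $U=(-2,2)^n$ and $\eta>0$. Choose a dense open set $E\subset(0,2\pi)$ of measure $2\pi\eta/(1+\eta)$. There is a $2\pi$-periodic Lipschitz function $\phi$ with $\phi'=1$ on $E$ and $\phi'=-\eta$ almost everywhere in $(0,2\pi)\setminus E$. Let $\psi\in C_c^\infty((\frac12,\frac32);[0,1])$ equal one on $[\frac34,\frac54]$. Using polar coordinates in the first two variables, put $f=r\psi(r)\phi(\theta)$. Then

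$$
\nabla f=\psi(r)\phi'(\theta)\,e_\theta+(r\psi)'(r)\phi(\theta)\,e_r.
$$

Every factor except $\phi'$ is continuous on the support, so $\omega_U(f)\le1+\eta$.

For any network $\mathcal N$, periodicity in $\theta$ shows that $e_\theta\cdot\nabla\mathcal N$ has integral zero over $D=U\cap\{\frac34<r<\frac54\}$. It is therefore nonpositive at some point of $D$ near which $\mathcal N$ is affine. Given $\epsilon>0$, it is less than $\epsilon$ on a nonempty open subset of $D$. This subset meets $\{\theta\in E\}$ in positive measure, and there $e_\theta\cdot\nabla f=1$. Thus $\|\nabla\mathcal N-\nabla f\|_{L^\infty(U)}\ge1$ for every $\mathcal N$. Let $\eta\downarrow0$. $\square$

**Remark 4.3.** A $W^{1,\infty}$ limit of networks on any open set is differentiable outside a countable union of hyperplanes. Indeed, near a point that avoids the arrangements of all the approximating networks, it differs from affine maps by maps with arbitrarily small Lipschitz constants. This already excludes curved kinks such as $\max(0,x_2-x_1^2)$.

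Flatness of the singular set is not sufficient. For $f=(x_1^2+x_2^4)^{1/2}$, the derivative $\partial_1f$ takes every value in $(0,1)$ on each wedge of the flag $(0;e_2,e_1)$. Hence $f$ has distance at least $\frac12$ from the networks on $(-1,1)^2$.

On the other hand, every positively one-homogeneous function that is $C^1$ away from the origin belongs to the closure. Its gradient converges to $\nabla f(v_1)$ along any flag $(0;v_1,\dots,v_n)$.

### 4.2. Lipschitz domains

To pass to curved boundaries we use an extension lemma for networks.

**Lemma 4.4.** *Let $U$ be a bounded Lipschitz domain. There is a constant $c_U$ such that every network $\mathcal M$ agrees on $U$ with some $\widetilde{\mathcal M}\in\mathcal P$ satisfying*

$$
\|\widetilde{\mathcal M}\|_{W^{1,\infty}(\mathbb R^n)}\le c_U\|\mathcal M\|_{W^{1,\infty}(U)}.
$$

*Proof.* See Appendix A. $\square$

**Theorem 4.5.** *Let $U$ be a bounded Lipschitz domain and $V\supset\overline U$ an open cube. A map $f\in W^{1,\infty}(U;\mathbb R^k)$ satisfies (1.1) if and only if it has a Lipschitz extension $\tilde f$ to $\overline V$ with $\omega_V(\tilde f)=0$.*

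*Proof.* Sufficiency follows from Theorem 4.1. Conversely, choose networks with $\|\mathcal N_j-f\|_{W^{1,\infty}(U)}\le2^{-j}$, and put $\mathcal M_j=\mathcal N_{j+1}-\mathcal N_j$. By Lemma 4.4, the series

$$
\tilde f:=\mathcal N_1+\sum_{j\ge1}\widetilde{\mathcal M}_j
$$

converges in $W^{1,\infty}(V)$, and its sum equals $f$ on $U$. Its partial sums belong to $\mathcal P$. By Lemma 2.1, $\tilde f$ is a $W^{1,\infty}(V)$ limit of networks. Theorem 4.1 then gives $\omega_V(\tilde f)=0$. $\square$

## 5. First-order accuracy of ReLU network informed PDEs

We now take $f:\Omega\times\mathbb R\to\mathbb R$ under the standing assumptions $(A_1)$–$(A_4)$ of [6]:

- $f$ is measurable in $x$, and $f(\cdot,0)$ is essentially bounded.
- For almost every $x$, the function $f(x,\cdot)$ is nondecreasing and directionally differentiable.
- On each bounded interval, $f(x,\cdot)$ is Lipschitz with a constant independent of $x$.

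A network on $\mathbb R^d\times\mathbb R$ is called *monotone* if it is nondecreasing in its last variable. We write $\partial_+f(x,s)$ for the right derivative in $s$. For functions $y$ and $z$, we denote by $f'(y;z)(x)$ the derivative of $f(x,\cdot)$ at $y(x)$ in the direction $z(x)$.

Equip $Y=\{z\in H_0^1(\Omega):\Delta z\in L^2(\Omega)\}$ with the norm $\|\Delta z\|_{L^2}$. For $y\in L^\infty(\Omega)$ and $h\in L^2(\Omega)$, let $Z_f(y)h\in Y$ be the unique solution of

$$
-\Delta z+f'(y;z)=h.
$$

The nonlinearity in this equation is monotone and Lipschitz. The usual energy estimate therefore shows that the positively homogeneous map $Z_f(y):L^2(\Omega)\to Y$ is Lipschitz, uniformly for $y$ in bounded subsets of $L^\infty(\Omega)$. By [6, Proposition 3.2], the control-to-state map $S_f$ has the directional derivative $S_f'(u;h)=Z_f(S_f(u))h$ for $u,h\in L^p(\Omega)$.

Let $\mathcal Y_M$ be the set of $y\in H_0^1(\Omega)$ with $\Delta y\in L^p(\Omega)$ and $\|y\|_{L^\infty}\le M$. For a monotone network, define

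$$
e_M(\mathcal N):=\sup_{y\in\mathcal Y_M}\Big(\|\mathcal N(\cdot,y)-f(\cdot,y)\|_{L^p}+\sup_{\|h\|_{L^2}\le1}\|Z_{\mathcal N}(y)h-Z_f(y)h\|_Y\Big).
$$

The first term compares the two controls that produce the state $y$. The second compares the derivatives of $S_{\mathcal N}$ and $S_f$ at these controls. Since only integral norms in $x$ occur, the criterion involves only one-sided limits in $s$ and the flatness condition of Remark 4.3.

**Theorem 5.1.** *Under the assumptions above, the following are equivalent:*

*(i) For every $M>0$, the infimum of $e_M(\mathcal N)$ over all monotone networks is zero.*

*(ii) There are affine functions $\ell_1,\ell_2,\dots$ on $\mathbb R^d$ such that, for almost every $x\in\Omega$, the function $\partial_+f(x,\cdot)$ has one-sided limits everywhere and is continuous outside $\{\ell_j(x):j\in\mathbb N\}$.*

*Proof.* For a function $w(x,s)$, let $[w]_M(x)$ be the Lipschitz constant of $w(x,\cdot)$ on $[-M,M]$. For the functions considered below it is measurable, being a supremum of countably many difference quotients.

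*Step 1: Interpolation under (ii).* Fix $M$, put $R=M+1$, and choose $q>\max\{p,d\}$. Let $L$ be a Lipschitz constant of $f(x,\cdot)$ on $[-R,R]$. We may assume that all rational constants occur among the $\ell_j$.

Truncate $\ell_1,\dots,\ell_J$ to $[-R,R]$ and sort their values. This gives networks

$$
-R=\lambda_0\le\lambda_1(x)\le\dots\le\lambda_J(x)\le\lambda_{J+1}=R.
$$

The piecewise affine interpolant of $f(x,\cdot)$ at these nodes is

$$
f_J(x,s)=f(x,-R)+\sum_{i=0}^Jb_i(x)\theta_i(x,s),\qquad\theta_i:=\min\{\max(s-\lambda_i,0),\ \lambda_{i+1}-\lambda_i\}.
$$

Here $b_i(x)\in[0,L]$ is the secant slope on $[\lambda_i(x),\lambda_{i+1}(x)]$, taken to be zero if the interval is a point. Each $\theta_i$ is a monotone network.

Fix $x$ as in (ii) and $\epsilon>0$. Every continuity point of $\partial_+f(x,\cdot)$ has an open neighbourhood on which this function oscillates by at most $\epsilon$. Every discontinuity has one on which this holds on either side of the point. Finitely many such neighbourhoods cover $[-R,R]$.

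As $J\to\infty$, the mesh size tends to zero, and each discontinuity in $[-R,R]$ eventually becomes a node. For large $J$, the oscillation on every open mesh interval is therefore at most $\epsilon$, so $[f_J-f]_R(x)\le\epsilon$. Since $[f_J-f]_R\le L$, dominated convergence gives $[f_J-f]_R\to0$ in $L^q(\Omega)$.

*Step 2: (ii) implies (i).* For fixed $J$, approximate $f(\cdot,-R)$ and the $b_i$ in $L^q(\Omega)$ by smooth functions $\tilde b$ and $\tilde b_i\ge0$ on $\mathbb R^d$. Apply Lemma 2.1 to

$$
\Psi(x,\theta)=\tilde b(x)+\sum_i\tilde b_i(x)\theta_i,\qquad\mathcal M(x,s)=(x,\theta_0(x,s),\dots,\theta_J(x,s)).
$$

Together with Step 1, this gives, for any $\epsilon>0$, a monotone network with

$$
\|(\mathcal N-f)(\cdot,-R)\|_{L^q}+\|[\mathcal N-f]_R\|_{L^q}\le\epsilon.
$$

The first term in $e_M(\mathcal N)$ is then at most $c\epsilon$.

Let $y\in\mathcal Y_M$ and $z=Z_{\mathcal N}(y)h$. Monotonicity gives $\|z\|_{H_0^1}\le c\|h\|_{L^2}$. By Hölder's inequality and the embedding $H_0^1(\Omega)\subset L^{2q/(q-2)}(\Omega)$,

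$$
\|f'(y;z)-\mathcal N'(y;z)\|_{L^2}\le\big\|[\mathcal N-f]_R\,z\big\|_{L^2}\le c\epsilon\|h\|_{L^2}.
$$

Moreover, $z=Z_f(y)\big(h+f'(y;z)-\mathcal N'(y;z)\big)$. The Lipschitz continuity of $Z_f(y)$ yields $e_M(\mathcal N)\le c\epsilon$, with $c$ independent of $\mathcal N$.

*Step 3: A converse estimate.* Fix $M$ and $z_0\in C_c^\infty(\Omega)$, and write $e=e_M(\mathcal N)$. For $y\in\mathcal Y_M$, set

$$
h=-\Delta z_0+\mathcal N'(y;z_0),\qquad r=\mathcal N'(y;z_0)-f'(y;z_0),\qquad z=Z_f(y)h.
$$

Then $Z_{\mathcal N}(y)h=z_0$, so $\|z-z_0\|_Y\le e\|h\|_{L^2}$. Since

$$
r=-\Delta(z-z_0)+f'(y;z)-f'(y;z_0),
$$

we obtain $\|r\|_{L^2}\le ce\|h\|_{L^2}\le ce(1+\|r\|_{L^2})$. The constants depend only on $\Omega$, $f$, $M$ and $z_0$. For small $e$, it follows that

$$
\|\mathcal N'(y;z_0)-f'(y;z_0)\|_{L^2}\le ce\qquad\text{for all }y\in\mathcal Y_M. \tag{5.1}
$$

*Step 4: (i) implies (ii).* Let $\Omega'\Subset\Omega$ be open, take $z_0=1$ on $\Omega'$, and put $w=\mathcal N-f$. By (5.1),

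$$
\int_{\Omega'}|\partial_+w(x,y(x))|\,dx\le ce\qquad\text{for all }y\in\mathcal Y_M.
$$

Take finitely many disjoint compact sets $E_i\subset\Omega'$ and numbers $-M\le s_i<s_i'\le M$. There are $y_0,y_1\in C_c^\infty(\Omega;[-M,M])$ with $y_0=s_i$ and $y_1=s_i'$ on $E_i$. Insert $y=(1-\tau)y_0+\tau y_1$ and integrate over $\tau\in[0,1]$ to obtain

$$
\sum_i\int_{E_i}\frac{|w(x,s_i')-w(x,s_i)|}{s_i'-s_i}\,dx\le ce.
$$

The function $[w]_M$ is an increasing limit of maxima of finitely many such quotients. Inner regularity and monotone convergence therefore give $\int_{\Omega'}[w]_M\,dx\le ce$.

Under (i), we thus find networks $\mathcal N_j$ with $[\mathcal N_j-f]_M(x)\to0$ for almost every $x\in\Omega'$. For such $x$, the step functions $\partial_+\mathcal N_j(x,\cdot)$ converge uniformly on $(-M,M)$ to $\partial_+f(x,\cdot)$. The limit has one-sided limits, and it is continuous wherever all these step functions are.

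The hyperplanes of $\mathcal N_j$ that are parallel to the $s$-axis affect only a null set of points $x$. The others are graphs of finitely many affine functions. Collect these functions over all $j$, all integers $M$, and a countable exhaustion of $\Omega$ by sets $\Omega'$. This proves (ii). $\square$

The quantity $e_M$ controls the error in the $B$-stationarity condition of [6]. Let $\mathcal J_f$ be the reduced objective of $(P_f)$, and let $T_{\mathcal C_{ad}}(u)$ be the contingent cone to $\mathcal C_{ad}$ at $u$.

**Corollary 5.2.** *Let $\mathcal N$ be a monotone network. Suppose that $u\in\mathcal C_{ad}$ has state $y=S_{\mathcal N}(u)\in\mathcal Y_M$ and satisfies $\mathcal J_{\mathcal N}'(u;h)\ge0$ for all $h\in T_{\mathcal C_{ad}}(u)$. Then there is a control $\tilde u$, not necessarily admissible, with $S_f(\tilde u)=y$, $\|\tilde u-u\|_{L^p}\le e_M(\mathcal N)$ and*

$$
\mathcal J_f'(\tilde u;h)\ge-c\big(\alpha+\|y-g\|_{L^2}\big)\,e_M(\mathcal N)\,\|h\|_{L^2}\qquad\text{for all }h\in T_{\mathcal C_{ad}}(u).
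$$

*The constant $c$ depends only on $\Omega$ and $p$.*

*Proof.* Put $\tilde u=u+f(\cdot,y)-\mathcal N(\cdot,y)$. Then

$$
\mathcal J_f'(\tilde u;h)-\mathcal J_{\mathcal N}'(u;h)=\big(y-g,\ Z_f(y)h-Z_{\mathcal N}(y)h\big)_{L^2}+\alpha(\tilde u-u,h)_{L^2}.
$$

Both terms are estimated by the definition of $e_M(\mathcal N)$. $\square$

**Remark 5.3.** Condition (ii) holds for $f(x,s)=a(x)\max(0,s)$ with any nonnegative $a\in L^\infty(\Omega)$. For $f(x,s)=\max(0,s-\varphi(x))$ with $\varphi\in C^2(\overline\Omega)$, it holds only if $\varphi$ is affine. Indeed, $D^2\varphi=0$ almost everywhere on each set $\{\varphi=\ell_j\}$.

The failure can be seen at a single smooth state. Let $\varphi\in C_c^\infty(\Omega)$ equal $|x|^2$ on a ball $B$, and take $y=\varphi$. Over $B$, the graph of $\varphi$ meets each hyperplane above a null set. Hence $\mathcal N'(y;z)$ is linear in $z$ on $B$, whereas $f'(y;z)=\max(0,z)$. Applying the argument for (5.1) to $\pm z_0$, with $0\ne z_0\in C_c^\infty(B)$, bounds the derivative error at this state from below, independently of $\mathcal N$.

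**Remark 5.4.** By Remark 4.3, the $W^{1,\infty}$ convergence asserted in [6, Proposition 3.3] needs an additional hypothesis, as $f(x,s)=\max(0,s-|x|^2)$ shows. Theorem 4.5 gives the necessary and sufficient one.

Approximation of values is always possible. Without assuming (ii), use only constant nodes in Step 1 of the proof of Theorem 5.1. Then $|f_J-f|$ is at most $L$ times the mesh size, and Step 2 produces monotone networks for which the first term in $e_M$ tends to zero. This is the type of approximation used for the convergence of global minimizers in [6, Proposition 4.2]. The stationarity results of [6, Section 5] do not rely on (1.1).

## 6. Conclusion

On polyhedral domains, the oscillation of the derivative along flags determines the best $W^{1,\infty}$ error of ReLU networks up to a factor of two, and this factor cannot be reduced in dimension two or higher. For the monotone semilinear equations of Section 5, uniform first-order accuracy is possible exactly when, almost everywhere in space, the derivative of the nonlinearity has one-sided limits and its jumps lie on countably many hyperplanes.

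The proofs give no bounds on network size. It also remains open whether, on general Lipschitz domains, the extension condition of Theorem 4.5 can be replaced by a condition involving only the oscillation of $Df$ inside the domain.

## Appendix A

*Proof of Lemma 2.3.* Suppose the assertion fails. Then the complements in $U$ of the chosen wedges and of all hyperplanes have the finite intersection property. Let $\mathcal U$ be an ultrafilter on $U$ containing them. All limits below are taken along $\mathcal U$.

Put $a=\lim x$ and $\pi_0=\mathrm{id}$. Once $v_1,\dots,v_i$ have been defined, let $\pi_i$ be the orthogonal projection onto their orthogonal complement. For $0\le i<n$, the set $\{x:\pi_i(x-a)=0\}$ lies in a hyperplane, so we may define

$$
v_{i+1}:=\lim\frac{\pi_i(x-a)}{|\pi_i(x-a)|}.
$$

This produces a flag $\mathfrak f=(a;v_1,\dots,v_n)$. The coordinates $t_i=(x-a)\cdot v_i$ satisfy

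$$
\frac{t_i}{|\pi_{i-1}(x-a)|}\to1,\qquad\frac{|\pi_i(x-a)|}{|\pi_{i-1}(x-a)|}\to|\pi_iv_i|=0.
$$

Hence all $t_i$ are positive on a set in $\mathcal U$, and $t_1\to0$ and $t_{i+1}/t_i\to0$. It follows that $W_\delta(\mathfrak f)\cap U\in\mathcal U$ for every $\delta$.

By (2.1), small wedges of $\mathfrak f$ lie in one chamber of the arrangement defining $U$. This chamber meets $U$ and is therefore contained in $U$. So $\mathfrak f$ is a flag of $U$. Both its chosen wedge and the complement of that wedge then have their trace on $U$ in $\mathcal U$, a contradiction. $\square$

*Proof of Lemma 4.4.* Put $\epsilon=\|\mathcal M\|_{W^{1,\infty}(U)}$. After a rigid motion, each boundary point has a closed box neighbourhood $B=B'\times[-2R,2R]$ with

$$
U\cap B=B\cap\{x_n>\gamma(x')\},\qquad|\gamma|\le R,
$$

where $\gamma$ is $\Lambda$-Lipschitz with respect to $|\cdot|_\infty$.

Divide $B$ into finitely many closed convex polytopes with nonempty interior on which $\mathcal M$ is affine. Let $P_1,\dots,P_r$ be those on which $|D\mathcal M|>\epsilon$. Their interiors miss $U$, so they lie in $\{x_n\le\gamma(x')\}$. Define

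$$
\tilde\gamma(x'):=\max\Big\{-R,\ \max_{1\le i\le r}\ \max_{\xi\in P_i}\big(\xi_n-\Lambda|x'-\xi'|_\infty\big)\Big\}.
$$

Each inner maximum is the value of a linear program whose right-hand side depends affinely on $x'$, and is thus piecewise affine. Hence $\tilde\gamma$ is a $\Lambda$-Lipschitz network, and $-R\le\tilde\gamma\le\gamma$ on $B'$.

The set $B\cap\{x_n>\tilde\gamma(x')\}$ meets none of the $P_i$. Its closure is therefore covered by the remaining polytopes, on which $|D\mathcal M|\le\epsilon$. The network

$$
\pi(x):=(x',\max\{x_n,\tilde\gamma(x')\})
$$

maps $B$ into this closure and fixes $U\cap B$. Following the polygonal image under $\pi$ of a segment in $B$, we see that $\mathcal M_B:=\mathcal M\circ\pi$ is $c\epsilon$-Lipschitz on $B$. It equals $\mathcal M$ on $U\cap B$, so it is also bounded by $c\epsilon$ on $B$. The constants do not depend on $\mathcal M$.

Cover $\partial U$ by the interiors of finitely many such boxes. Choose $\phi_0\in C_c^\infty(U)$ and $\phi_B\in C_c^\infty(\operatorname{int}B)$ with sum one on $\overline U$. Then

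$$
\widetilde{\mathcal M}:=\phi_0\mathcal M+\sum_B\phi_B\mathcal M_B
$$

belongs to $\mathcal P$ and has the required properties. $\square$
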